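# Cooperative Checkpointing for Irregular Programs and Unknown Failure Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

*In cooperative checkpointing, an application requests checkpoints and a gatekeeper grants or denies each one. The competitive theory of the scheme assumes evenly spaced requests of equal cost, although the scheme exists to exploit uneven ones. This paper determines, to first order, the optimal expected competitive ratio for programs with arbitrary request positions and overheads. The answer depends only on the* crowding *$m$ of the program, which counts the requests that fit within the duration of one checkpoint. Suppose that failure-free intervals are drawn independently from any fixed distribution, and count the intervals needed to finish. For every $0<\varepsilon\le1$, a single randomized gatekeeper, told neither the program nor the distribution, needs in expectation at most $(1+\varepsilon)\ln m+O(\varepsilon^{-4})$ times as many as an offline optimum that knows the program and every failure time. No gatekeeper can guarantee a ratio below $\ln m$, even when told both the program and the distribution. A logarithmic ratio also holds for failures with bounded dependence. The proof compares executions at different places in a program by means of a capacity, in the sense of potential theory.*

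## 1. Introduction

Under independent, identically distributed failures, perfect failure prediction is worth at most a logarithmic factor, however irregular the program and whatever the distribution. A simple runtime policy attains this bound without a model of either.

Cooperative checkpointing was introduced by Oliner, Rudolph, and Sahoo [13, 14]. The programmer places checkpoint requests wherever the state is convenient to save, and a *gatekeeper* in the system decides which to honor. The motivation is a division of knowledge: the programmer does not know how the machine fails, and the system does not know the structure of the program. The goal of the theory in [13] is near-optimal checkpointing under arbitrary failure distributions.

That theory treats *regular* programs, which issue a request of overhead $C$ after every $I$ seconds of work. It gives the optimal deterministic worst-case ratio, $2+\lfloor C/I\rfloor$. It also defines an expected competitive ratio, but does not determine how small that ratio can be made.

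Regularity is essential to that analysis. A regular program looks the same after every restart, so two algorithms can be compared one failure-free interval at a time. In an irregular program, an algorithm that falls behind faces different requests from its competitor. An interval that carries the optimum across a difficult stretch may be useless to a gatekeeper one request behind.

This paper gives an expected-case theory for irregular programs. The relevant parameter is the *crowding* $m$ (Definition 1), which is at most $1+\lfloor C_{\max}/I_{\min}\rfloor$. For independent, identically distributed (i.i.d.) failure-free intervals, we prove that the best achievable ratio between the expected numbers of intervals used by a gatekeeper and by the offline optimum is

$$(1+o(1))\ln m \qquad (m\to\infty).$$

For bounded $m$ the ratio is a constant, independent of the length of the program and of the distribution. The lower bound holds for regular programs and fully informed gatekeepers. The upper bound holds for all programs, with a randomized gatekeeper that has no lookahead and no failure statistics. Irregularity and ignorance together therefore leave the leading term of the optimal ratio unchanged.

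The same gatekeeper keeps a logarithmic ratio under failures with bounded dependence. If it is given an upper bound on segment lengths and overheads, it is also efficient when failures are rare: on every failure sequence, its waste is at most twice Young's first-order estimate, plus a lower-order term. As in [13], we assume that downtime and recovery time do not depend on the gatekeeper's decisions.

## 2. Background

Young [18] and Daly [8] computed the checkpoint period for exponential failures of known mean $\mu$. The wasted fraction of time is $\sqrt{2C/\mu}$ to first order; Benoit et al. [4] survey the scope of this formula. Ling, Mi, and Lin [12] adapt the checkpoint frequency to a known non-exponential distribution. Bhatt et al. [5] study a related tradeoff in cycle-stealing, and Aupy et al. [2] optimize the period in the presence of a fault predictor.

Irregular programs have mainly been studied as planning problems. Toueg and Babaoğlu [17] select checkpoints in a known chain of tasks by dynamic programming. Bouguerra, Trystram, and Wagner [6] analyze the complexity of placement with variable costs and general distributions. Ziv and Bruck [19] give an online rule that reacts to the current checkpoint cost, analyzed in a stochastic model. Sodre [16] studies long-run efficiency when checkpoints are randomly spaced. These works do not give a ratio against the offline optimum that holds for all programs and distributions. The "online checkpointing" of Bringmann et al. [7] is a different problem, concerning which stored states to retain.

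Several of our ingredients are borrowed. Granting a request once the unsaved work exceeds its cost is a rent-or-buy rule [11], close to the risk-based heuristic of [14]. Using one observation as a threshold comes from single-sample pricing and prophet inequalities [9, 15]. Our lower bound uses the equal-revenue distribution of auction theory [10]. Benjamini, Pemantle, and Peres [3] estimate hitting probabilities within a factor of two by a capacity; we obtain an analogous estimate for completion times, using the classical device of a maximum principle. Our comparison of pair counts by blocks is in the spirit of Alon and Yuster [1]. The proofs below use only elementary probability.

## 3. Irregular Programs

This section defines the model and then the gatekeeper.

### 3.1. Terms and Definitions

A *program* consists of *segments* $1,\dots,n$ with lengths $I_k>0$. Put $x_0=0$ and $x_k=I_1+\dots+I_k$. Request $k$ is issued at the end of segment $k$ and has overhead $C_k\ge0$. Completing checkpoint $k$ *saves* all segments up to $k$. Request $n$ represents the output of the job. It is marked as final and always granted, and the job finishes when it completes.

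Execution takes place in *failure-free intervals* of positive lengths $F_1,F_2,\dots$, which exclude downtime and recovery. Each interval resumes from the last completed checkpoint. An event at the very end of an interval precedes the failure. The *state* of an execution is the index of its first unsaved segment.

A *gatekeeper* learns $k$, $x_k$, and $C_k$ when request $k$ arrives, and must grant or deny it at once. It has a clock, a memory that survives failures, and random coins independent of the failures.

**Definition 1** *Let $m_k$ be the number of indices $\ell\in\{0,\dots,k\}$ with $x_\ell\ge x_k-C_k$, and let $m(j)=\max_{k\le j}m_k$. The* crowding *of the program is $m=m(n)$.*

A long regular program has $m=1+\lfloor C/I\rfloor$, so the worst-case ratio of [13] is $m+1$. If each checkpoint is shorter than the segment before it, then $m=1$.

**Definition 2** *A failure process has* dependence $\gamma$ *if there are a probability distribution $\nu$ and constants $0<\alpha\le1\le\beta$ with $\beta/\alpha=\gamma$ such that, for all $t$ and all measurable $X$, almost surely*

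$$\alpha\,\nu(X)\le P(F_t\in X\mid F_1,\dots,F_{t-1})\le\beta\,\nu(X).$$

The i.i.d. case is $\gamma=1$. Nothing is assumed about $\nu$; it may have atoms or an infinite mean. Finite $\gamma$ also covers bursts of failures governed by a finite hidden Markov chain with positive initial and transition probabilities, with an arbitrary interval distribution for each hidden state.

For $i\le j$ define

$$t_{ij}=\min_{k\ge j}\,(x_k+C_k)-x_{i-1}.$$

This is the length of the shortest interval in which segment $j$ can be saved from state $i$. It satisfies

$$t_{i'j'}\le t_{ij}\quad\text{whenever } i\le i'\le j'\le j. \tag{1}$$

For $f\ge t_{ii}$, let $g(i,f)$ be the largest $k$ with $x_k+C_k-x_{i-1}\le f$. For $j\ge i$, we have $g(i,f)\ge j$ exactly when $t_{ij}\le f$.

The offline optimum $OPT$, in state $i$ and facing an interval of length $f\ge t_{ii}$, performs only checkpoint $g(i,f)$. If $f<t_{ii}$ it saves nothing. By (1) and induction, no algorithm is ever ahead of $OPT$ at the end of an interval.

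**Definition 3** *Let $N_A$ be the number of intervals that algorithm $A$ uses to finish the program. Then $A$ is* $\omega$-competitive *on a program and failure process if $E[N_A]\le\omega\,E[N_{OPT}]$.*

This extends the expected ratio of [13]. Suppose that the program is regular, the intervals are i.i.d., and $A$ repeats one pattern after each failure. By the renewal theorem, $E[N_A]/E[N_{OPT}]$ tends as $n\to\infty$ to the expected work saved per interval by $OPT$ divided by that saved by $A$, when both are finite and positive. Corollary 2 treats running time.

### 3.2. The Gatekeeper

The gatekeeper $G$ has a parameter $\kappa\ge1$. It may optionally be given a number $\Delta$ such that $I_k+C_k\le\Delta$ for all $k$. If none is given, then $\Delta=\infty$. The competitive ratio will not depend on $\Delta$. Put

$$h=36\Delta,\qquad \Lambda(d)=\lceil \kappa\, d\,(1+\ln d)^2\rceil .$$

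The function $\Lambda$ is nondecreasing, and comparison with an integral gives

$$\sum_{d\ge1}1/\Lambda(d)\le 2/\kappa. \tag{2}$$

When a non-final request $k$ arrives, let $u$ be the unsaved work and $y\ge u$ the work done in the current interval. The request is *early* if at most $h$ seconds of the interval have elapsed, and *late* otherwise. A late request is granted if and only if $C_k\le u^2/(2y)$. This is Young's period with $y$ in place of the mean.

Early requests are decided by the mode of the interval:

- A *thrift* interval grants request $k$ if and only if $C_k\le u$.
- A *scout* interval denies every request.
- An interval that *aims* at $g$ grants only request $g$.

The gatekeeper works in *rounds*, each made of whole intervals. With probability $\kappa/(\kappa+1)$, a round is a single thrift interval. Otherwise it is an *echo round*, which proceeds as follows from state $i$.

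1. Run one scout interval, and let $f$ be its length. End the round if the job has finished, if $f<t_{ii}$, or if $f>h$.
2. Set $g=g(i,f)$. Aim at $g$ in successive intervals. End the round after the first interval that completes checkpoint $g$, or after $\Lambda(m(g))$ aiming intervals of length at least $t_{ii}$, whichever comes first.

No lookahead is needed. A scout of length $f\le h$ sees every request $k\ge i$ with $x_k-x_{i-1}\le f$, and no unseen request could have been completed within time $f$. The gatekeeper can therefore tell whether $f\ge t_{ii}$, and if so it can compute $t_{ii}$, $g$, and $m(g)$.

An echo round observes what $OPT$ would have done and tries to repeat it. An observation with tail probability $s$ takes about $1/s$ attempts to repeat, and the timeout cuts the divergent integral $\int ds/s$ down to about $\ln m$. The main task of the analysis is to show that thrift intervals make up for the attempts that time out.

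## 4. Algorithmic Analysis

We first establish what holds for every failure sequence. We then develop a method for comparing algorithms in expectation, and apply it to $G$.

### 4.1. Worst-Case Analysis

Some assumption on the failures is unavoidable.

**Theorem 1** *There are a program with $m=1$ and two failure sequences such that $OPT$ finishes within three intervals on both, while every gatekeeper, on one of them, never finishes with probability at least $1/2$.*

**Proof** Take segment lengths $2,2,10$ and all overheads equal to $1$. The sequences are $(5,11,1,1,\dots)$ and $(3,3,11,1,1,\dots)$. They are indistinguishable when the first request arrives. Finishing on the first sequence requires denying that request, and finishing on the second requires granting it. □

An absolute bound on waste is still possible. The *waste* of an interval is its execution time minus the work it saves.

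**Theorem 2** *Suppose $\Delta<\infty$ and $C_k\le C$ for all $k$. In any interval in which it executes for time $f$, the gatekeeper $G$ wastes at most $2\sqrt{2Cf}+75\Delta$. Hence, over any intervals with mean execution time $\bar\mu$, the wasted fraction is at most*

$$2\sqrt{2C/\bar\mu}+75\Delta/\bar\mu .$$

**Proof** Early checkpoints take at most $h+\Delta$ in total, and the final checkpoint takes at most $\Delta$. Every other granted checkpoint costs at most

$$\min\{C,\,u^2/(2y)\}\le\sqrt{C/2}\;u/\sqrt y.$$

The ranges $(y-u,y]$ of these checkpoints are disjoint, so their total cost is at most $\sqrt{C/2}\int_0^f z^{-1/2}dz=\sqrt{2Cf}$.

The work lost at the end of the interval is at most $\Delta$ plus the value of $u$ at the last denial, if there was one. That value is at most $h$ for an early denial and at most $\sqrt{2Cf}$ for a late one. Adding these terms gives the first claim. The second follows by concavity. □

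The next two lemmas describe what a thrift interval accomplishes.

**Lemma 1** ***(Thrift Lemma)*** *Consider a thrift interval of length $f$ that starts in state $i$.*

*(a) If $f\le h$, $k\ge i$, and $x_k-x_{i-1}\le f/2$, then every segment $j\le k-m_k+1$ is saved by the end of the interval.*

*(b) If $f>h$, then every segment $j\ge i$ with $x_j-x_{i-1}\le f/4+\Delta$ is saved.*

**Proof** Each granted non-final checkpoint costs at most the work it saves. A request issued after work $y$ is therefore reached by time $2y$. If it is granted with $C_k\le u$, it also completes by time $2y$.

(a) All requests are early, and request $k$ is reached. If $C_k\le u$, checkpoint $k$ completes. Otherwise the last saved position $x_s$ satisfies $x_s>x_k-C_k$. Then $m_k$ counts all of $s,\dots,k$, so $s\ge k-m_k+1$.

(b) If $x_n-x_{i-1}\le f/2-\Delta$, the job finishes. Otherwise let $k<n$ be the last request with $y=x_k-x_{i-1}\le f/2-\Delta$, so that $y>f/2-2\Delta$. If this request is granted, it completes. If it is denied, then $u\le\max\{\Delta,\sqrt{\Delta f}\}\le f/6$. In both cases the saved work is at least $f/3-2\Delta\ge f/4+\Delta$. □

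Fix a length $f$, and form *blocks* $Q_1,Q_2,\dots$ by scanning the segments from left to right. At segment $a$, if $t_{aa}>f$, omit $a$. Otherwise form the block $\{a,\dots,g(a,f)\}$ and continue after it. By (1) and the maximality of each block:

(B1) If $i\le j$ lie in one block, then $t_{ij}\le f$.

(B2) If $t_{ij}\le f$, then $i\in Q_r$ and $j\in Q_r\cup Q_{r+1}$ for some $r$.

Call a set of consecutive segments *safe* if, for all $i\le j$ in the set, a thrift interval of length $f$ from state $i$ saves $j$.

**Lemma 2** ***(Covering Lemma)*** *Every block $\{a,\dots,b\}$ can be partitioned into at most four sets of consecutive segments, each safe or* short. *Short means that $f\le h$ and the set has at most $m(b)$ elements.*

**Proof** Let $X=x_b-x_{a-1}$, so that $X\le t_{ab}\le f$.

Suppose $f>h$. Group the segments $j$ by the quarter of $(0,f]$ that contains $x_j-x_{a-1}$. For $i\le j$ in one group, $x_j-x_{i-1}\le f/4+\Delta$. Each group is safe by Lemma 1(b).

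Suppose $f\le h$. Let $c$ be the first index of the block with $x_c-x_{a-1}\ge X/2$. Split the block into $\{a,\dots,c\}$ and $\{c+1,\dots,b\}$. From each part remove its last $m(b)$ elements, or all of them if there are fewer. The two removed sets are short.

If $a\le i\le j\le c-m(b)$, then $x_{c-1}-x_{i-1}\le f/2$, and Lemma 1(a) with $k=c-1$ shows that $j$ is saved. If $c<i\le j\le b-m(b)$, then $x_b-x_{i-1}\le f/2$, and the same lemma applies with $k=b$. So the two remaining sets are safe. □

### 4.2. Expected-Case Analysis

Fix a program and a failure process as in Definition 2. Let $F$ have distribution $\nu$, and put

$$S(t)=P(F\ge t),\qquad K_{ij}=S(t_{ij}),\qquad p_i=K_{ii}.$$

All matrices have zero entries for $j<i$. If some $p_i=0$, then almost surely no algorithm finishes, so we assume that every $p_i>0$.

For a vector $w\ge0$ and a set $Q$, write $w(Q)=\sum_{i\in Q}w_i$. The *energy* of a matrix $B$ with respect to $w$ is

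$$\langle B\rangle=\sum_{i\le j}w_iB_{ij}w_j .$$

The idea is to weight each segment by the difficulty it causes the online algorithm, and then show that $OPT$ cannot traverse these weights much faster.

**Lemma 3** *Let $B\ge0$ have a positive diagonal. Define its* weights *for $i=n,\dots,1$ by*

$$w_i=\max\Big\{0,\ \Big(1-\sum_{j>i}B_{ij}w_j\Big)\Big/B_{ii}\Big\},$$

*and let $W=\sum_iw_i$. Then $(Bw)_i\ge1$, with equality when $w_i>0$. Also $w_i\le1/B_{ii}$ and $\langle B\rangle=W>0$.*

*Suppose an algorithm works in rounds, and that for some $c>0$ a round starting in state $i$ saves each $j\ge i$ with probability at least $cB_{ij}$, given the history. Then the expected number of rounds is at most $W/c$.*

**Proof** The first claims are immediate from the definition. Given the history, a round starting in state $i$ saves expected weight at least $c(Bw)_i\ge c$. The total weight saved is at most $W$. Summing over rounds gives $c\sum_{t}P(\text{round }t\text{ occurs})\le W$. □

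**Lemma 4** ***(Level Lemma)*** *For every $w\ge0$ and $\lambda>0$,*

$$w(\{i:(Kw)_i\le\lambda\})\le\beta\lambda\,E[N_{OPT}].$$

**Proof** Let $Y=\{i:(Kw)_i\le\lambda\}$. We claim that $\sum_{j\in Y}K_{ij}w_j\le\lambda$ for every $i$, including those outside $Y$. If $Y$ has no element $\ge i$, the sum is zero. Otherwise let $i'$ be the first such element. By (1), $K_{ij}\le K_{i'j}$ for $j\ge i'$, so the sum is at most $(Kw)_{i'}\le\lambda$.

The state of $OPT$ before interval $t$ is determined by $F_1,\dots,F_{t-1}$. Given these, if the state is $i$, the interval saves segment $j\ge i$ with probability at most $\beta K_{ij}$. It therefore saves expected weight at most $\beta\lambda$ from $Y$. To finish, $OPT$ must save all of $Y$. Summing over intervals proves the lemma. □

Put $\rho(\eta)=1+\eta+\sqrt{\eta^2+2\eta}$.

**Theorem 3** *Let $B$, $w$, and $W$ be as in Lemma 3. Suppose that $K\le B+M$ entrywise, where $M\ge0$ and $\langle M\rangle\le\eta W$. Then*

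$$W\le\beta\,\rho(\eta)\,E[N_{OPT}].$$

**Proof** Put $N=\beta E[N_{OPT}]$ and $r=W/N$. We may assume $r>1$. When $w_i>0$, we have $((Kw)_i-1)^+\le(Mw)_i$. By Lemma 4,

$$\eta W\ \ge\ \int_1^\infty w(\{i:(Kw)_i>\lambda\})\,d\lambda\ \ge\ \int_1^r(W-N\lambda)\,d\lambda\ =\ \frac{N(r-1)^2}{2}.$$

Thus $(r-1)^2\le2\eta r$, which gives $r\le\rho(\eta)$. □

**Remark** Let $1/\mathrm{Cap}$ be the least energy of $K$ over probability vectors. For i.i.d. intervals,

$$\tfrac12\,\mathrm{Cap}\le E[N_{OPT}]\le\mathrm{Cap}.$$

The upper bound is Lemma 3 with $B=K$. The lower bound follows by integrating Lemma 4 over $\lambda>0$. For fixed weights, energy is linear in the failure distribution. It can therefore be estimated one interval length at a time, even though the executions themselves cannot be compared that way.

As a first application, consider the algorithm $A_{all}$ of [13], which grants every request.

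**Theorem 4** *If all overheads equal $C$ and all segments have length at least $C$, then $A_{all}$ is $10\gamma$-competitive for every failure process of dependence $\gamma$.*

**Proof** Let $B_{ij}=S\big(\sum_{k=i}^j(I_k+C)\big)$, let $w$ be its weights, and put $M=K-B\ge0$. Lemma 3 gives $E[N_{A_{all}}]\le W/\alpha$.

Fix $f$. Call $\{i,\dots,j\}$ a *run* if $\sum_{k=i}^j(I_k+C)\le f$. Form maximal runs $R_1,R_2,\dots$ greedily from the left, omitting segments with $I_k+C>f$. A run that starts no later than the start of $R_r$ ends no later than the end of $R_r$.

Suppose $t_{ij}\le f$. Split $\{i,\dots,j\}$ into two consecutive halves whose sizes differ by at most one. If one half has $q$ segments, the other has total length at least $(q-1)C$. Hence each nonempty half is a run. It follows that $i\in R_r$ implies $j\in R_r\cup R_{r+1}\cup R_{r+2}$.

Pairs within one $R_r$ contribute nothing to $M$. Taking $f=F$ and using the Cauchy–Schwarz inequality,

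$$\langle M\rangle\le E\sum_rw(R_r)\big(w(R_{r+1})+w(R_{r+2})\big)\le2E\sum_rw(R_r)^2\le4\langle B\rangle=4W.$$

Theorem 3 applies with $\rho(4)=5+\sqrt{24}<10$. □

The program of Theorem 1 satisfies these hypotheses. It admits no finite worst-case ratio, yet $A_{all}$ is $10$-competitive on it for every i.i.d. process.

### 4.3. Competitiveness of the Gatekeeper

We need one fact about tail probabilities. The set $\{t:S(t)\le s\}$ is an upper ray, so $P(S(F)\le s)\le s$. Given $F\ge t_{ii}$, the variable $S(F)$ therefore lies in $[0,p_i]$ and stochastically dominates the uniform distribution there. Consequently, for every bounded nonincreasing function $\varphi$ on $[0,p_i]$,

$$E\big[\varphi(S(F));\,F\ge t_{ii}\big]\le\int_0^{p_i}\varphi(s)\,ds. \tag{3}$$

The following function will bound the probability that an echo round fails to match $OPT$ after a scout of length $f$:

$$a_i(f)=\begin{cases}0,& f<t_{ii},\\[2pt] \Big(1-\dfrac{S(f)}{\gamma p_i}\Big)^{\Lambda(m(g(i,f)))},& t_{ii}\le f\le h,\\[6pt] 1,& f>h.\end{cases}$$

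The cases are disjoint because $t_{ii}\le\Delta\le h$. Put

$$M_{ij}=E[a_i(F);\,F\ge t_{ij}],$$

so that $0\le M\le K$.

**Lemma 5** ***(Echo Lemma)*** *Given the history, an echo round starting in state $i$ saves each $j\ge i$ with probability at least $\alpha(K_{ij}-M_{ij})$. Its expected number of intervals is at most $1+\gamma(1+\ln\Lambda(m))$.*

**Proof** Condition on a scout length $f$ with $t_{ii}\le f\le h$. If $g(i,f)=n$, the scout finishes the job. Otherwise aiming begins. Call an aiming interval *long* if its length is at least $t_{ii}$, and a *success* if it completes the target checkpoint. Every success is long, and every aiming interval of length at least $f$ is a success. An unsuccessful one leaves the state unchanged.

Given the past, an aiming interval is a success with probability at least $\alpha S(f)$. It is long with probability between $\alpha p_i$ and $\beta p_i$. Summing over the time of the next long interval shows that this interval is a success with probability at least $S(f)/(\gamma p_i)$. The round therefore times out with probability at most $a_i(f)$. Since $g(i,f)\ge j$ when $f\ge t_{ij}$, integrating over $f$ proves the first claim.

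Let $J$ be the number of aiming intervals. They contain at most one success and at most $\Lambda(m)$ long intervals. Hence $\alpha S(f)E[J\mid f]\le1$ and $\alpha p_iE[J\mid f]\le\Lambda(m)$. The conditional distribution of the scout length is at most $\beta\nu$, so (3) gives

$$E[J]\le\gamma\int_0^{p_i}\min\Big\{\frac1s,\frac{\Lambda(m)}{p_i}\Big\}\,ds=\gamma\,(1+\ln\Lambda(m)).\qquad\square$$

Let $T_{ij}$ be the probability that a thrift interval of length $F$ from state $i$ saves segment $j\ge i$. Put

$$B=K-M+\kappa T .$$

For $t_{ii}\le f\le h$ we have $1-a_i(f)\ge S(f)/(\gamma p_i)$. For $f>h$, a thrift interval saves segment $i$ by Lemma 1(b), and $\kappa\ge1\ge S(f)/(\gamma p_i)$. Applying (3) to $\varphi(s)=-s$ gives

$$B_{ii}\ge E\big[S(F)/(\gamma p_i);\,F\ge t_{ii}\big]\ge p_i/(2\gamma).$$

Let $w$ be the weights of $B$ and $W$ their sum. Lemma 3 yields

$$w_ip_i\le2\gamma,\qquad\langle T\rangle\le W/\kappa,\qquad\langle K\rangle\le W+\langle M\rangle. \tag{4}$$

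The next lemma is the center of the argument. It shows that the progress missed by echo rounds has little energy when $\kappa$ is large.

**Lemma 6** ***(Energy Lemma)*** *Let $\delta=320\gamma^2/\kappa$. Then $\langle M\rangle\le(\delta+\sqrt\delta)\,W$.*

**Proof** Form the blocks $Q_r$ for the random length $F$, and put $v_i=w_ia_i(F)\le w_i$. By (B2) and the Cauchy–Schwarz inequality,

$$\langle M\rangle\le E\sum_rv(Q_r)\big(w(Q_r)+w(Q_{r+1})\big)\le2\Big(E\sum_rv(Q_r)^2\Big)^{1/2}\Big(E\sum_rw(Q_r)^2\Big)^{1/2}. \tag{5}$$

By (B1) and (4),

$$E\sum_rw(Q_r)^2\le2\langle K\rangle\le2\big(W+\langle M\rangle\big). \tag{6}$$

For the other factor, partition each block into at most four pieces $Z$ by Lemma 2. Summing over the pieces of all blocks,

$$\sum_rv(Q_r)^2\le4\sum_Zv(Z)^2\le8\sum_Z\ \sum_{i\le j\text{ in }Z}v_iw_j. \tag{7}$$

Safe pieces contribute at most $\langle T\rangle\le W/\kappa$ to the expectation of the last double sum.

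Now let $i\le j$ lie in a short piece of a block that ends at $b$. Then $t_{ii}\le F\le h$, and $g(i,F)\ge b$ by (B1). It follows that $m(g(i,F))\ge m(b)\ge j-i+1$, and so

$$a_i(F)\le\Big(1-\frac{S(F)}{\gamma p_i}\Big)^{\Lambda(j-i+1)}.$$

By (3), then (4) and (2), the expected contribution of the short pieces is at most

$$\sum_{i\le j}w_iw_j\int_0^{p_i}\Big(1-\frac{s}{\gamma p_i}\Big)^{\Lambda(j-i+1)}ds\ \le\ \sum_jw_j\sum_{i\le j}\frac{\gamma\, w_ip_i}{\Lambda(j-i+1)}\ \le\ \frac{4\gamma^2W}{\kappa}.$$

Thus (7) gives $E\sum_rv(Q_r)^2\le40\gamma^2W/\kappa$. Write $\eta=\langle M\rangle/W$. Substituting this bound and (6) into (5) gives $\eta^2\le\delta(1+\eta)$, and hence $\eta\le\delta+\sqrt\delta$. □

**Theorem 5** *For every program of crowding at most $m$ and every failure process of dependence $\gamma$, the gatekeeper $G$ is $\omega$-competitive with*

$$\omega=\gamma\,\rho\big(\delta+\sqrt\delta\big)\,\Big(\kappa+1+\gamma\big(1+\ln\Lambda(m)\big)\Big),\qquad\delta=\frac{320\gamma^2}{\kappa}.$$

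**Proof** Given the history, a thrift round from state $i$ saves segment $j$ with probability at least $\alpha T_{ij}$. Together with Lemma 5, this shows that a round saves $j$ with probability at least $\alpha B_{ij}/(\kappa+1)$. By Lemma 3, the expected number of rounds is at most $(\kappa+1)W/\alpha$.

Given the history, the expected number of intervals in a round is at most $1+\gamma(1+\ln\Lambda(m))/(\kappa+1)$. Therefore

$$E[N_G]\le\frac W\alpha\Big(\kappa+1+\gamma\big(1+\ln\Lambda(m)\big)\Big).$$

Since $K\le B+M$, Theorem 3 and Lemma 6 give $W\le\beta\rho(\delta+\sqrt\delta)E[N_{OPT}]$. □

## 5. Conclusions and Contributions

This section shows that the leading term of Theorem 5 is optimal for i.i.d. failures, and then translates the result into running time. Let $H_k=1+\frac12+\dots+\frac1k$.

**Theorem 6** *For all integers $n\ge m\ge1$, there are a regular program with $n$ segments and crowding $m$, and an i.i.d. failure process, on which every gatekeeper $A$ satisfies*

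$$E[N_A]\ge\frac{n}{n+m}\,H_{m+1}\,E[N_{OPT}].$$

*This holds even if $A$ is randomized and knows the program and the distribution.*

**Proof** Let $I=1$ and $C=m-\frac12$. Let $F=C+Z$, where $Z\in\{1,\dots,m+1\}$ and $P(Z\ge k)=1/k$ on this range. Two checkpoints require time at least $2C+2>F$, so at most one completes in any interval.

Fix the history and the gatekeeper's coins. These determine the number $k$ of segments it will run before its first grant, should the interval last that long. It saves these $k$ segments with probability at most $1/k$. Thus it saves at most one segment per interval in expectation, and $E[N_A]\ge n$.

The optimum finishes as soon as the values of $Z$ sum to at least $n$, and their sum is then at most $n+m$. Since $E[Z]=H_{m+1}$, Wald's identity gives $H_{m+1}E[N_{OPT}]\le n+m$. □

**Corollary 1** *All implied constants below are absolute.*

*(a) Let $\omega^*(m)$ be the best ratio that a gatekeeper can guarantee over all programs of crowding at most $m$ and all i.i.d. failure processes. Whether or not the gatekeeper is told the program and the distribution,*

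$$\ln m<H_{m+1}\le\omega^*(m)\le\ln m+O\big((1+\ln m)^{4/5}\big).$$

*(b) For $0<\varepsilon\le1$, one gatekeeper, which is not even told $m$, is $\big((1+\varepsilon)\ln m+O(\varepsilon^{-4})\big)$-competitive on all programs and i.i.d. processes.*

*(c) With $\kappa=1$, the gatekeeper $G$ is $O(\gamma^4(1+\ln m))$-competitive on all programs and all processes of dependence $\gamma$.*

**Proof** We have $\Lambda(m)\le2\kappa m(1+\ln m)^2$. For $\gamma=1$, Theorem 5 therefore gives

$$\omega\le\big(1+O(\kappa^{-1/4})\big)\big(\ln m+2\ln(1+\ln m)+O(\kappa)\big).$$

For (a), take $\kappa=(1+\ln m)^{4/5}$, and let $n\to\infty$ in Theorem 6. For (b), take $\kappa$ to be a sufficiently large constant times $\varepsilon^{-4}$. For (c), note that $\rho(\delta+\sqrt\delta)=O(\gamma^2)$ when $\kappa=1$. □

Let $\tau_G$ be the total execution time of $G$, and let $\tau^*$ be the least execution time possible on the same failure sequence.

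**Corollary 2** *For i.i.d. intervals and $\omega$ as in Theorem 5, we have $E[\tau_G]\le6\,\omega\,E[\tau^*]$. For a fixed distribution of finite mean, the factor $6$ can be replaced by $1+o(1)$ as $E[N_{OPT}]\to\infty$.*

**Proof** Put $L=x_n+C_n$ and $N=N_{OPT}$. Within one interval, the checkpoints granted by the thrift and late rules cost at most $x_n$ in total. A target $g<n$ satisfies $x_g+C_g<L$, by the definition of $g(i,f)$. So $G$ finishes within time $3L$ in any interval that lasts that long. By Wald's identity,

$$E[\tau_G]\le3\,E[N_G]\,E[\min(F,L)].$$

On the other hand,

$$\tau^*\ge\max\Big\{L,\sum_{t<N}F_t\Big\}\ge\frac12\sum_{t\le N}\min(F_t,L).$$

A second application of Wald's identity proves the first claim.

If $\mu=E[F]<\infty$, then $E[\tau_G]\le\mu\omega E[N]$ and $E[\tau^*]\ge\mu E[N]-E[F_N]$. For every $z>0$, we have $E[F_N]\le z+E[N]\,E[(F-z)^+]$. Hence $E[F_N]=o(E[N])$, which proves the second claim. □

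**Remark** The constants in Theorems 2 and 5 are large and have not been optimized. The exact value of $\omega^*(m)$ for small $m$ and the optimal dependence on $\gamma$ remain open. The analysis does not cover recovery times that vary with the checkpoint.

In summary, this paper:

- Determines the optimal expected competitive ratio of cooperative checkpointing to be $(1+o(1))\ln m$, for arbitrary programs and arbitrary i.i.d. failure-free intervals.
- Gives a randomized gatekeeper that attains this ratio without knowing the program or the distribution, and that stays logarithmically competitive under bounded dependence.
- Shows that this gatekeeper, given a bound on segment lengths and overheads, wastes at most twice Young's estimate to first order on every failure sequence.
- Provides a capacity method for comparing checkpointing algorithms on irregular programs, where comparison within a single failure-free interval no longer works.
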